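# Local Minimizers and the Computational Cost of the Oracle Property in High-Dimensional Stratified Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stratified data often consist of many strata, each too short to support its own high-dimensional regression. We study the $K$-regression model of Huang et al. (2023), in which $M$ strata share $K$ unknown $s$-sparse vectors in $\mathbb R^p$ at mutual distance at least $b$. We assume groups of comparable size, independent sub-Gaussian errors of variance $\sigma^2$, a minimum signal of the pooled order, and well-conditioned fixed or sub-Gaussian random designs that may vary across strata. The tuning uses $K$, $\sigma$ and bounds on the other model parameters. We show the following. (i) The original objective can have local minimizers that misclassify half of the strata. (ii) If the fit may hold $O(K)$ vectors of sparsity $O(s)$, pays a charge for each, and may exchange them for pilot vectors, then with high probability every local minimizer equals the oracle estimator. Local search finds it from any start in polynomial time. (iii) When $K^2\log(pM)\le M$, and for random designs when the coefficient norms are of order $b\le\sigma$, a sufficient condition on the smallest stratum size is $n_{\min}b^2/\sigma^2\gtrsim K+\log M+Ks\sqrt{\log(pM)/M}$. (iv) For Gaussian designs with $K$ even, $Ks\le p^{1/2-c}$ and $K^2\log p\le M\le p^C$, the second term is necessary for any estimator. Below the order of the third term, no polynomial of degree $O(\log p)$ detects the groups.

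*Key words and phrases:* Heterogeneity, high-dimensionality, $K$-regression, local search, low-degree polynomials, oracle property.

## 1. Introduction

Observations on firms, regions or patients usually arrive in strata, and the effects of the covariates need not be the same in all of them. A separate fit in each stratum is unreliable when strata are short, and a pooled fit hides the heterogeneity. Latent group models let the strata share a small number of coefficient vectors (Bonhomme and Manresa (2015); Su, Shi and Phillips (2016)).

Huang et al. (2023) introduced penalized $K$-regression for the sparse version of this problem. Their Theorem 3 states that any local minimizer of the objective attains the oracle estimator. Let $n$ be the total sample size and $q_{\mathcal K}\le Ks$ the total number of nonzero coefficients. The theorem assumes $n_{\min}b^2\gg q_{\mathcal K}\log n$ and groups with many more than $n^{5/6}q_{\mathcal K}^{1/2}$ observations. It also assumes a well-conditioned Gram matrix in every stratum, which forces $p\le n_{\min}$. Proposition 1 below shows that the statement fails for ordinary local minimizers. We therefore ask for which neighborhoods it is true, and how much separation is needed if the neighborhoods must be searched in polynomial time.

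Earlier work answers parts of this question. Zhu, Jin and Han (2026) start from separate penalized fits, with bounded $K$ and $s$ and with coefficients large enough to be detected in a single stratum. Ghosh et al. (2020) analyze an alternating algorithm from a warm start. Kong et al. (2020), Su, Xu and Yang (2022) and Jain et al. (2023) give global algorithms for short strata. They do not use sparsity, and need a total sample size at least of order $p$. Computational barriers are known for sparse regression mixtures with one observation per stratum (Fan et al. (2018); Arpino and Venkataramanan (2023)). For Gaussian location mixtures with a common sparse support, a barrier of order $s/\sqrt M$ is known up to logarithmic factors (Löffler, Wein and Bandeira (2020); Even, Giraud and Verzelen (2025)).

This paper makes three contributions, under the balance, design, noise and signal conditions of Section 3.1. First, we enlarge the $K$-regression search by exchange moves and prove that, from every configuration, some move removes a fraction of order $1/K$ of the excess objective over the oracle estimator. Every local minimizer is therefore exactly the oracle estimator.

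Second, we construct these moves in polynomial time. Suppose that $K^2\log(pM)\le M$ and, for random designs, that the coefficient norms are of order $b\le\sigma$. The separation condition is then

$$
\frac{n_{\min}b^2}{\sigma^2}\gtrsim K+\log M+Ks\sqrt{\frac{\log(pM)}{M}}. \tag{1.1}
$$

The price of sparsity thus falls as strata are added. With random designs we allow $p\gg n$, strata with fewer than $s$ observations, and a different unknown covariance matrix in every stratum.

Third, in the Gaussian regime (3.4), we show that the last term of (1.1) is the barrier for low-degree polynomial tests, including its dependence on $K$ and its logarithm. The term $\log M$ is necessary for all estimators. We do not claim that the term $K$ is necessary. In the dense problem, Kong et al. (2020) and Jain et al. (2023) estimate the coefficients from strata of length about $\sqrt K$.

Several tools are borrowed. Moves that add and drop centers, and the use of spare centers, come from facility location (Korupolu, Plaxton and Rajaraman (2000); Arya et al. (2004)). Our pilots combine diagonal screening (Johnstone and Lu (2009)) with the cross products, gradient subspaces and list selection of Kong et al. (2020) and Jain et al. (2023). The analysis of the update step adapts Jain, Tewari and Kar (2014), Loh and Wainwright (2015) and Liu and Barber (2020). Our bound on misassigned strata is in the spirit of Gao and Zhang (2022).

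Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Section 5.

## 2. Models and Estimators

### 2.1. The $K$-regression model

Stratum $m$ contains $n_m$ observations, and

$$
Y_m=X_m\beta_{g(m)}+\epsilon_m,\qquad m=1,\dots,M. \tag{2.1}
$$

The labels $g(m)\in\{1,\dots,K\}$ are fixed and unknown, and $K\ge2$. Let $\mathcal G_k=\{m:g(m)=k\}$, and let $S_k$ be the support of $\beta_k\in\mathbb R^p$. The numbers $1\le s\le p$, $b>0$ and $R$ satisfy

$$
|S_k|\le s,\qquad \|\beta_k-\beta_l\|\ge b\quad(k\ne l),\qquad \|\beta_k\|\le R.
$$

Put $n=\sum_m n_m$, $N=n/K$ and $q=Ks$. For a set $A$ of strata, $X_A$, $Y_A$ and $\epsilon_A$ denote the stacked data, $n_A=\sum_{m\in A}n_m$, and $f_A(x)=\|Y_A-X_Ax\|^2/2$. We write $f_m$ for $f_{\{m\}}$.

The *oracle estimator* $\widetilde\alpha=(\widetilde\alpha_1,\dots,\widetilde\alpha_K)$ knows both the groups and the supports. Its component $\widetilde\alpha_k$ minimizes $f_{\mathcal G_k}$ over vectors supported on $S_k$.

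### 2.2. Estimator and computation

A *configuration* is a list $\alpha=(\alpha_1,\dots,\alpha_L)$ of $1\le L\le\bar K$ vectors, each with at most $\bar s$ nonzero entries. Here $\bar K$ and $\bar s$ are constant multiples of $K$ and $s$. Lists that differ only in order are identified. The objective is

$$
F(\alpha)=\sum_{m=1}^M\min_{l\le L}f_m(\alpha_l)+N\sum_{l=1}^L\sum_{j=1}^p p_\lambda(|\alpha_{lj}|)+\gamma L. \tag{2.2}
$$

For $L=K$, this is the profiled objective of Huang et al. (2023) plus a constant. Each stratum is assigned to the first index attaining its minimum. The strata assigned to $l$ form the *cell* of $\alpha_l$.

Write $p_\lambda(|x|)=\lambda|x|-\psi_\lambda(x)$ and $\phi_A(x)=N^{-1}f_A(x)-\sum_j\psi_\lambda(x_j)$. Let $H_s$ keep the $s$ entries of largest absolute value, and let $\operatorname{soft}_c$ denote soft thresholding at level $c$. Given a set $\mathcal U$ of $s$-sparse *pilot vectors*, the *neighbors* of $\alpha$ are the configurations produced by one of two moves.

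*Update.* Replace each vector $x$ of the list, with cell $A$, by

$$
x^+=H_{\bar s}\big[\operatorname{soft}_{\lambda/\zeta}\{x-\zeta^{-1}\nabla\phi_A(x)\}\big], \tag{2.3}
$$

where $\zeta^{-1}$ is a step size.

*Exchange.* Append one element of $\mathcal U$ and remove zero, one or two of the old vectors.

A *local minimizer* is a configuration with no neighbor of smaller objective. *Local search* repeatedly moves to the best neighbor. The *refit* of $\alpha$ runs least squares in each cell on the coordinates $\{j:|\alpha_{lj}|>\lambda\}$.

### 2.3. Pilot vectors

The pilots are built from the following operation, in which $\tau$ is a small constant.

*Enlargement at radius $D$.* The inputs are a set $J$ of coordinates, a subspace $V$ of vectors supported on $J$, numbers $\widehat\rho_1,\dots,\widehat\rho_p$, and an $M\times p$ matrix $Z$. First add to $J$ every $j$ with $\widehat\rho_j>\tau^2D^2/q$. Let $Z_J$ be $Z$ with the columns outside the new $J$ set to zero. Then add to $V$ the right singular vectors of $Z_J$ with singular value above $\tau D\sqrt{M/K}$. We write $P_V$ for the projection onto $V$.

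**Fixed designs of full rank.** Let $Z_m$ be the least squares estimator in stratum $m$. For each $m$, perform one enlargement at radius $b$, starting from $J=\emptyset$ and $V=\{0\}$. Use the matrix with rows $Z_{m'}$, with row $m$ set to zero, and

$$
\widehat\rho_j=\frac1M\sum_{m'\ne m}\big[Z_{m'j}^2-\sigma^2\{(X_{m'}^\top X_{m'})^{-1}\}_{jj}\big].
$$

Call the resulting subspace $V_m$. The pilots are $H_s(Z_m)$ and $H_s(P_{V_m}Z_m)$, for $m\le M$.

**Random designs.** Start with $u_1=\dots=u_M=0$ and $D=R$. Repeat the stage below while $D>\sqrt\delta\,b$. A *fold* consists of $T_D=\lceil C_T\Lambda(1+\sigma^2/D^2)\rceil$ previously unused observations from every stratum. Here $\Lambda$ is defined in (3.1), and $\delta$, $C_T$ and $r$ are constants.

1. Choose a maximal subfamily of $\{u_m\}$ with pairwise distances above $2D$. Let $V$ be its span, $J$ the union of its supports, and $x_m$ its member nearest to $u_m$.
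2. Do the following $r$ times. On four new folds compute the scores $z_m^{(i)}=T_D^{-1}X_m^{(i)\top}(Y_m^{(i)}-X_m^{(i)}x_m)$, $i\le4$. Enlarge $(J,V)$ at radius $D$, using $\widehat\rho_j=M^{-1}\sum_m z^{(1)}_{mj}z^{(2)}_{mj}$ and the matrix with rows $z_m^{(3)}$. Replace $x_m$ by $x_m+\kappa^{-1}P_Vz_m^{(4)}$, with $\kappa$ as in Section 3.1.
3. On one more fold, let $u_m$ be the element of $\{H_s(x_{m'}):m'\le M\}$ with the smallest residual sum of squares in stratum $m$. Halve $D$.

The pilots are the final $u_1,\dots,u_M$. Only the pilots use sample splitting. The objective (2.2) uses all observations.

## 3. Theoretical Results

### 3.1. Notation and conditions

Fix $\kappa\ge2$. Constants depend only on $\kappa$ unless stated otherwise. Let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential norms. For a random vector we take the supremum over unit directions. Choose a confidence parameter $\ell_0\ge\log(3M)$, put $\ell=\ell_0+\log p$, and define

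$$
\Lambda_0=\ell_0+\frac{Kq\ell}{M},\qquad \Lambda=\Lambda_0+K+q\sqrt{\frac{\ell}{M}}. \tag{3.1}
$$

We use the following conditions.

**(C1)** The penalty is SCAD (Fan and Li (2001)) or MCP (Zhang (2010)) with shape parameter $a>2$. The tuning is $\lambda=C_\lambda\sigma\sqrt{\ell/N}$, $\gamma=\gamma_0Nb^2$ and $\zeta=10\kappa^2$.

**(C2)** The errors are independent of each other and of the covariates. They have mean zero, variance $\sigma^2>0$ and sub-Gaussian norm at most $\kappa\sigma$.

**(C3)** One of the following holds.

- (a) The design is fixed, and every $X_m^\top X_m/n_m$ has eigenvalues in $[1/\kappa,\kappa]$.
- (b) The rows are independent, with sub-Gaussian norm at most $\kappa$. Those of stratum $m$ have a second moment matrix $\Sigma_m$ with eigenvalues in $[1/\kappa,\kappa]$.

**(C4)** For every $k$, $N/\kappa\le n_{\mathcal G_k}\le\kappa N$, $|\mathcal G_k|\ge M/(\kappa K)$, and $|\beta_{kj}|\ge2a\lambda$ for $j\in S_k$.

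Set $\iota=0$ under (a) and $\iota=1$ under (b), and let $\chi=\iota\log(3+R/b)$.

The constants $a$, $C_\lambda$, $\bar s/s$, $\bar K/K$, $\gamma_0$, $\delta$, $r$, $\tau$ and $C_T$ are fixed in the proofs. The procedure uses $K$, $\sigma$ and the bounds $s$, $b$, $\kappa$ and, under (b), $R$. Condition (C3)(a) is the design condition in Theorem 3 of Huang et al. (2023), whereas (C3)(b) allows every $X_m$ to be rank deficient. The signal condition in (C4) involves the size of a group, not that of a stratum. Independence in (C2), the lower bound on $|\mathcal G_k|$ and the specific tuning in (C1) are not among the listed conditions of that paper.

### 3.2. Oracle property with accurate pilots

We first explain why a larger neighborhood is needed.

**Proposition 1.** *There is a sequence of models with $K=2$, $b=2$ and standard normal errors, satisfying the conditions of Theorem 3 of Huang et al. (2023), with the following property. With probability tending to one, their profiled objective has a local minimizer in the Euclidean sense that is a fixed point of alternating minimization and misclassifies half of the strata.*

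Proposition 1 does not contradict the weaker assertion in the abstract of that paper, that the oracle estimator is one of the local minimizers.

Call a pilot set $\mathcal U$ *accurate* if every $\beta_k$ is within $\sqrt\delta\,b$ of an element of $\mathcal U$.

**Theorem 1 (No spurious local minimizers).** *There are constants $C_0,c_0,C>0$ with the following property. Suppose that* (C1)–(C4) *hold and $n_{\min}\ge C_0\Lambda_0(\sigma^2/b^2+\iota)$. Then, with probability at least $1-Ce^{-\ell_0}$:*

*(i) The oracle estimator is the unique global minimizer of $F$, and its cells are $\mathcal G_1,\dots,\mathcal G_K$.*

*(ii) For every accurate pilot set, every configuration $\alpha$ has a neighbor $\alpha'$ with*

$$
F(\alpha')-F(\widetilde\alpha)\le\Big(1-\frac{c_0}{K}\Big)\{F(\alpha)-F(\widetilde\alpha)\}. \tag{3.2}
$$

*In particular, $\widetilde\alpha$ is the only local minimizer.*

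*(iii) If $F(\alpha)-F(\widetilde\alpha)\le c_0\sigma^2$, then the refit of $\alpha$ equals $\widetilde\alpha$.*

The event in Theorem 1 does not depend on $\mathcal U$, so the pilots may be computed from the same data. The set of all $s$-sparse vectors is accurate, but it is too large to enumerate.

### 3.3. Oracle property in polynomial time

For the pilots of Section 2.3 we need one more condition, with a sufficiently large constant $C_0'\ge C_0$.

**(C5)** $n_{\min}\ge C_0'\Lambda(\sigma^2/b^2+\chi)$.

**Theorem 2 (Main theorem).** *Suppose that* (C1)–(C5) *hold. With probability at least $1-C(1+\chi)e^{-\ell_0}$, the pilots of Section 2.3 are accurate, and every local minimizer of (2.2) equals the oracle estimator and has the true groups as its cells. On the same event, local search from any configuration $\alpha^{(0)}$, run for $\lceil CK\log\{2+F(\alpha^{(0)})/\sigma^2\}\rceil$ moves and followed by the refit, returns exactly $\widetilde\alpha$.*

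There are at most $2M$ pilots, so a configuration has $O(MK^2)$ neighbors. The pilots and each move therefore cost polynomially many operations of standard linear algebra.

To compare with Huang et al. (2023), take design (a) and $\ell_0=\log(3n)$. Then $\Lambda\le4q\ell\lesssim q\log n$. When the $|S_k|$ are of the same order, (C5) is thus never more demanding in order than their separation condition. It is weaker by a diverging factor when $s\to\infty$ and $M/K\to\infty$.

With $\ell_0=\log(3M)$, $K^2\log(pM)\le M$ and $\chi\lesssim\sigma^2/b^2$, Condition (C5) reduces to (1.1). As an example, take design (b), bounded $K$, $R\asymp b\asymp\sigma$ and strata of common length $T\gtrsim\log M$. Then (C5) holds once

$$
n\gtrsim\Big(s+\frac{s^2}{T}\Big)\log(pM).
$$

**Corollary 1.** *Let $\widehat\alpha$ be the output in Theorem 2, suitably ordered. Let $\mathbb X_1$ be the block diagonal matrix with blocks $X_{\mathcal G_k,S_k}$, and let $\widehat\alpha_{(1)}$ and $\beta_{(1)}$ collect the coordinates in the true supports. Suppose that* (C1)–(C5) *hold, $(1+\chi)e^{-\ell_0}\to0$, and the largest leverage of $\mathbb X_1$ tends to zero in probability. Then, for any deterministic unit vectors $v$,*

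$$
\frac{v^\top(\widehat\alpha_{(1)}-\beta_{(1)})}{\sigma\{v^\top(\mathbb X_1^\top\mathbb X_1)^{-1}v\}^{1/2}}\xrightarrow{D}\mathcal N(0,1).
$$

Neither result needs the restriction $K=o(n^{1/6})$ of Huang et al. (2023).

### 3.4. Lower bounds

Let $K$ be even, $p>q^2$, $n_m=T$ and $\theta=Tb^2/\sigma^2$. Define a distribution $P$ as follows. Draw $K/2$ disjoint $s$-subsets $I_1,\dots,I_{K/2}$ of the coordinates uniformly. The coefficient vectors are $\pm b\,\mathbf 1_{I_k}/\sqrt s$, and the labels are independent and uniform. The rows are $\mathcal N(0,I_p)$ and the errors are $\mathcal N(0,\sigma^2)$. Under the null distribution $Q$, the responses are instead independent $\mathcal N(0,\sigma^2+b^2)$ variables, independent of the covariates.

**Theorem 3 (Lower bounds).**

*(i) Let $\mathcal D\ge1$ be an integer, and suppose that*

$$
\theta\le\frac{\log(p/q^2)}{12}\min\Big(\frac{q}{\sqrt{M\mathcal D}},\frac{s}{\mathcal D}\Big). \tag{3.3}
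$$

*Then every polynomial $f$ of degree at most $\mathcal D$ in the data satisfies*

$$
(E_Pf-E_Qf)^2\le(e^{q/\sqrt p}-1)\operatorname{Var}_Qf.
$$

*(ii) Under $P$, no estimator recovers the partition with probability above $2^{K/2}(1-e^{-2\theta}/4)^M$.*

*(iii) Let $T$ be even and $b\le\sigma$. Suppose that a procedure applied to the first half of each stratum returns unit vectors $w_m$ such that $\min_m w_m^\top\beta_{g(m)}\ge b/2$ with $P$-probability at least $1-\varepsilon$. Then $O(np)$ further operations give a test of $Q$ against $P$ whose two error probabilities sum to at most $\varepsilon+192/(M\theta)$.*

Consider $p\to\infty$ in the regime

$$
q\le p^{1/2-c},\qquad K^2\log p\le M\le p^{C},\qquad b\le\sigma, \tag{3.4}
$$

for fixed $c,C>0$. If $\theta=o(q\sqrt{\log p/M})$, then (3.3) holds for some $\mathcal D\gg\log p$. No polynomial of that degree then separates $P$ from $Q$. If $\theta\le(\log M)/8$, part (ii) rules out exact recovery by any method.

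In the other direction, Theorem 2 applies under $P$ once (1.1) holds with a large constant, since (C4) then holds with probability tending to one. The bounds therefore agree in order whenever $K\lesssim\log M$ or $M\lesssim s^2\log p$, because the term $K$ in (1.1) is then dominated.

Part (iii) shows that attaining the oracle estimator is at least as hard as this testing problem. Moreover, in the range $\Lambda_0\ll\theta\ll q\sqrt{\log p/M}$, the global minimizer of $F$ is the oracle estimator by Theorem 1, while low-degree tests fail. Such a failure is standard evidence of computational hardness (Kunisky, Wein and Bandeira (2019)). It is not a proof against all polynomial-time algorithms (Holmgren and Wein (2021)).

## 4. Conclusion

Under (C1)–(C5), the statement that every local minimizer of $K$-regression is the oracle estimator becomes true once the search can hold spare sparse vectors and exchange them for pilots. The required separation matches the lower bounds in the part of regime (3.4) described above. We have not shown that the terms $K$ and $\chi$ in (C5) are needed. The tuning constants are conservative, and we have not studied them numerically. Data-driven tuning and strongly unbalanced groups are left for future work.

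## 5. Supplementary Material

### 5.1. Concentration bounds

We use the following facts (Vershynin (2018), Sections 2.6–2.8, 4.2 and 4.4). For independent centered $W_1,\dots,W_k$, each of the bounds

$$
\Big|\sum_i W_i\Big|\le C\Big(x\sum_i\|W_i\|_{\psi_2}^2\Big)^{1/2},\qquad \Big|\sum_i W_i\Big|\le C\max_i\|W_i\|_{\psi_1}(\sqrt{kx}+x)
$$

holds with probability at least $1-2e^{-x}$. These are the inequalities of Hoeffding and Bernstein. Also $\|WW'\|_{\psi_1}\le\|W\|_{\psi_2}\|W'\|_{\psi_2}$, and the unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$.

The net bound has two consequences, each with probability at least $1-2e^{-x}$. If $\|\xi\|_{\psi_2}\le\nu$ and $V$ is fixed, then $\|P_V\xi\|\le C\nu\sqrt{\dim V+x}$. An $M\times k$ matrix with independent rows of sub-Gaussian norm at most $\nu$ has operator norm at most $C\nu\sqrt{M+k+x}$. The rows need not be centered, because the matrix of means has norm at most $C\nu\sqrt M$.

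Put $t=\bar s\ell$ and $t_1=t(\iota+\sigma^2/b^2)$. Since $N\ge Mn_{\min}/K$, for any given $\delta\in(0,1)$ a sufficiently large $C_0$ ensures that

$$
\bar Kt_1\le\delta N,\qquad(\iota+\sigma^2/b^2)\ell_0\le\delta n_{\min}. \tag{5.1}
$$

In Sections 5.1–5.3, generic constants do not depend on $\delta$ or $\gamma_0$, and $\delta$ is taken sufficiently small. Define $e_k=\widetilde\alpha_k-\beta_k$ and $w_A=(\delta n_A+t_1)b^2$. By (5.1), $\sigma^2(|A|\ell_0+t)\le w_A$.

**Lemma 1.** *Under the conditions of Theorem 1, the following hold with probability at least $1-Ce^{-\ell_0}$. For all sets $A$ of strata and all $2\bar s$-sparse $v$,*

$$
\{n_A/(2\kappa)-C\iota t\}\|v\|^2\le\|X_Av\|^2\le(2\kappa n_A+C\iota t)\|v\|^2, \tag{5.2}
$$

$$
|\epsilon_A^\top X_Av|\le C\sqrt{w_A}\,\min(\|X_Av\|,\sqrt{n_A}\|v\|). \tag{5.3}
$$

*For all $k$,*

$$
\|e_k\|_\infty\le\lambda,\qquad\|\nabla f_{\mathcal G_k}(\widetilde\alpha_k)\|_\infty\le N\lambda. \tag{5.4}
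$$

*For all $m\in\mathcal G_k$ and $l\ne k$, with $\Delta=\|\beta_k-\beta_l\|$,*

$$
f_m(\widetilde\alpha_l)-f_m(\widetilde\alpha_k)\ge\frac{n_m\Delta^2}{8\kappa},\qquad\max_{j\in\{k,l\}}\|X_m(\widetilde\alpha_j-\beta_k)\|^2\le Cn_m\Delta^2. \tag{5.5}
$$

*Proof.* Under design (a), (5.2) is immediate. Under (b), fix $A$ and a support, and apply Bernstein's inequality on a net with $x=Ct+3|A|\ell_0$. The restricted Gram matrix deviates from its mean by at most $n_A/(4\kappa)+Cx$ in operator norm. By (5.1), $C|A|\ell_0\le n_A/(4\kappa)$. There are at most $p^{2\bar s}$ maximal supports and $M^j$ sets $A$ of size $j$, so a union bound gives (5.2).

Condition on the design. By the same union bound, the projection of $\epsilon_A$ on the span of any $2\bar s$ columns of $X_A$ has squared norm at most $C\sigma^2(|A|\ell_0+t)\le Cw_A$. This gives the first bound in (5.3). The second follows from (5.2) if $\iota t\le n_A$. Otherwise we are in case (b) with $n_A<t$. Bernstein's inequality and (5.1) then give $\|\epsilon_m\|^2\le C\sigma^2n_m$ for all $m$. Hence $|\epsilon_A^\top X_Av|\le\|\epsilon_A\|\|X_Av\|\le C\sigma\sqrt{n_At}\,\|v\|$, as required.

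Let $\Gamma_k=X_{\mathcal G_k,S_k}^\top X_{\mathcal G_k,S_k}$. By (5.1) and (5.2), $\Gamma_k\succeq cNI$, and the columns of $X_{\mathcal G_k}$ have squared norm at most $CN$. The coordinates of $e_k$ and of $N^{-1}\nabla f_{\mathcal G_k}(\widetilde\alpha_k)$ are therefore linear forms in the errors with sub-Gaussian norm at most $C\sigma/\sqrt N$. This proves (5.4) for a large $C_\lambda$.

For (5.5), we may assume that, for all $m,k,l$,

$$
\frac{n_m}{2\kappa}\|\beta_k-\beta_l\|^2\le\|X_m(\beta_k-\beta_l)\|^2\le2\kappa n_m\|\beta_k-\beta_l\|^2,\qquad\|X_{m,S_l}\|_F^2\le Cn_ms.
$$

This is automatic under (a). Under (b) it follows from Bernstein's inequality, since $n_m\ge\ell_0/\delta$. Condition again on the design. For a fixed matrix $B$, $\|B\epsilon\|^2$ has sub-exponential norm at most $C\sigma^2\|B\|_F^2$. It is thus at most $C\sigma^2\|B\|_F^2\ell_0$, except with probability $2e^{-4\ell_0}$.

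Write $e_l=e_l'+e_l''$, where $e_l''=\mathbf 1\{m\in\mathcal G_l\}\Gamma_l^{-1}X_{m,S_l}^\top\epsilon_m$ on $S_l$. Then $e_l'$ is independent of $\epsilon_m$. The matrices that map $\epsilon$ to $X_me_l$ and to $X_me_l'$ have squared Frobenius norm at most $Cn_ms/N$. Also $0\le\epsilon_m^\top X_me_l''\le C\|X_{m,S_l}^\top\epsilon_m\|^2/N$. Consequently,

$$
\|X_me_l\|^2+\|X_me_l'\|^2+|\epsilon_m^\top X_me_l''|\le C\sigma^2n_ms\ell_0/N\le C\delta n_mb^2.
$$

Hoeffding's inequality and independence give

$$
|\epsilon_m^\top X_me_l'|\le C\sigma\sqrt{\ell_0}\|X_me_l'\|\le C\delta n_mb^2,\qquad|\epsilon_m^\top X_m(\beta_l-\beta_k)|\le C\sqrt\delta\,n_m\Delta^2.
$$

A union bound covers all indices. Finally,

$$
f_m(\widetilde\alpha_l)-f_m(\widetilde\alpha_k)=\tfrac12\|X_m(\beta_l-\beta_k+e_l)\|^2-\tfrac12\|X_me_k\|^2-\epsilon_m^\top X_m(\beta_l-\beta_k+e_l-e_k).
$$

This is at least $\{1/(4\kappa)-C\sqrt\delta\}n_m\Delta^2$, which proves the first part of (5.5). The second part follows from the triangle inequality. ∎

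### 5.2. The update step

We work on the event of Lemma 1. Put $\mu_0=1/(16\kappa^2)$. Fix $a\ge1+1/\mu_0$, and fix $\bar s/s$ so that $\vartheta=\sqrt{s/(\bar s-s)}$ satisfies $4\zeta\vartheta\le\mu_0$.

For SCAD and MCP, $\psi_\lambda$ is convex, $\psi_\lambda'(0)=0$, and $\psi_\lambda'$ is Lipschitz with constant $1/(a-1)\le\mu_0$. Moreover, $0\le p_\lambda\le a\lambda^2$, and $p_\lambda$ is constant on $[a\lambda,\infty)$. Let $\Psi_A(x)=\phi_A(x)+\lambda\|x\|_1$.

**Lemma 2.** *Let $x$ be $\bar s$-sparse.*

*(i) For every $k$, $\Psi_{\mathcal G_k}(x)-\Psi_{\mathcal G_k}(\widetilde\alpha_k)\ge\mu_0\|x-\widetilde\alpha_k\|^2/2$.*

*(ii) If $N/(2\kappa)\le n_A\le2\kappa N$ and $u$ is $s$-sparse, then $\Psi_A(x)-\Psi_A(x^+)\ge c\{\Psi_A(x)-\Psi_A(u)\}$.*

*Proof.* For $A$ as in (ii), (5.1) and (5.2) place the $2\bar s$-sparse eigenvalues of $X_A^\top X_A/N$ in $[2\mu_0,5\kappa^2]$. Thus, for $\bar s$-sparse $x$ and $y$,

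$$
\frac{\mu_0}2\|y-x\|^2\le\phi_A(y)-\phi_A(x)-\nabla\phi_A(x)^\top(y-x)\le\frac\zeta4\|y-x\|^2. \tag{5.6}
$$

By (C4) and (5.4), $|\widetilde\alpha_{kj}|\ge a\lambda$ on $S_k$. Together with (5.4), this shows that $-\nabla\phi_{\mathcal G_k}(\widetilde\alpha_k)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\widetilde\alpha_k$. Part (i) now follows from (5.6).

For (ii), drop the subscript $A$ and define

$$
\Phi(y)=\phi(x)+\nabla\phi(x)^\top(y-x)+\frac\zeta2\|y-x\|^2+\lambda\|y\|_1.
$$

Its minimizer $w$ is the soft-thresholded vector in (2.3), and $\Phi(y)\ge\Phi(w)+\zeta\|y-w\|^2/2$. Equality holds at $y=x^+=H_{\bar s}(w)$, as one checks coordinatewise. Since $x^+$ is a nearest $\bar s$-sparse vector to $w$, we have $\Phi(x^+)\le\Phi(x)=\Psi(x)$. By (5.6),

$$
\Psi(x^+)\le\Phi(x^+)-\frac\zeta4\|x^+-x\|^2\le\Psi(x)-\frac\zeta4\|x^+-x\|^2. \tag{5.7}
$$

Next, $\langle u-x^+,w-x^+\rangle\le\vartheta\|u-x^+\|^2$. This is trivial if $w=x^+$. Otherwise, let $w_*$ be the smallest retained magnitude. The inner product is at most $w_*\sqrt s\|u-x^+\|$, while $\|u-x^+\|\ge w_*\sqrt{\bar s-s}$. It follows that

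$$
\Phi(u)-\Phi(x^+)\ge\frac\zeta2(\|u-w\|^2-\|x^+-w\|^2)\ge\frac{\zeta-\mu_0/2}{2}\|u-x^+\|^2.
$$

By (5.6), $\Phi(u)\le\Psi(u)+(\zeta-\mu_0)\|u-x\|^2/2$. Therefore,

$$
\Psi(x^+)-\Psi(u)\le\frac{\zeta-\mu_0}{2}\|u-x\|^2-\frac{\zeta-\mu_0/2}{2}\|u-x^+\|^2\le C\|x-x^+\|^2,
$$

where the last step uses the triangle and Young inequalities. By (5.7), the right side is at most $C\{\Psi(x)-\Psi(x^+)\}$. Adding $\Psi(x)-\Psi(x^+)$ to both sides proves (ii). ∎

### 5.3. Proof of Theorem 1

The argument is deterministic on the event of Lemma 1. Set $c_1=1/(16\kappa^2)$, $C_1=5\kappa^2$ and $\bar K=\lceil1+4C_1/c_1\rceil K$. We choose a small constant $\eta<1/2$, put $\gamma_0=c_1\eta^2/4$, and then choose $\delta$ small relative to $\eta$. In particular, $\omega=\delta Nb^2$ is as small a fraction of $\gamma$ as we wish. Write $F^*=F(\widetilde\alpha)$.

The second term of (2.2) is always at most $\bar KN\bar sa\lambda^2\le C\omega$. For $A\subset\mathcal G_k$ and $\bar s$-sparse $x$, put $\mathcal E_A(x)=f_A(x)-f_A(\beta_k)$. By (5.3),

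$$
\tfrac14\|X_A(x-\beta_k)\|^2-Cw_A\le\mathcal E_A(x)\le\|X_A(x-\beta_k)\|^2+Cw_A. \tag{5.8}
$$

Fix a configuration $\alpha$. Let $\alpha_{\pi(k)}$ be a vector of the list nearest to $\beta_k$, let $d_k$ be its distance from $\beta_k$, and let $d=\max_kd_k$. Define $E_k=\sum_{m\in\mathcal G_k}\min_l\mathcal E_{\{m\}}(\alpha_l)$. The cells cut $\mathcal G_k$ into at most $\bar K$ pieces. Applying (5.2) and (5.8) to each piece, and then (5.1), gives

$$
c_1Nd_k^2-C\omega\le E_k\le\mathcal E_{\mathcal G_k}(\alpha_{\pi(k)})\le C_1Nd_k^2+C\omega. \tag{5.9}
$$

The lower bound also applies to the configuration $\widetilde\alpha$. Hence

$$
F(\alpha)-F^*\le CK(Nd^2+\gamma). \tag{5.10}
$$

Let $u_k$ be a pilot within $\sqrt\delta\,b$ of $\beta_k$, so that $\mathcal E_{\mathcal G_k}(u_k)\le C\omega$. To bound the objective of a neighbor from above, we may use any assignment of the strata. There are three cases.

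*Case 1: $d>\eta b$.* This means that $c_1Nd^2>4\gamma$. Choose $k$ with $d_k=d$ and append $u_k$. If $L=\bar K$, we must also remove a vector. The numbers $r_m=f_m(\alpha_{\pi(g(m))})-\min_lf_m(\alpha_l)$ are nonnegative, and by (5.9) they sum to at most $K(C_1Nd^2+C\omega)$. At least $\bar K-K$ indices lie outside the range of $\pi$. The cell of one of them therefore has $\sum r_m\le c_1Nd^2/4+C\omega$, and we remove that vector.

Assign all of $\mathcal G_k$ to $u_k$. Send every other stratum $m$ of the removed cell to $\alpha_{\pi(g(m))}$, and leave the rest unchanged. The objective falls by at least

$$
c_1Nd^2-\frac{c_1}4Nd^2-\gamma-C\omega\ge\frac{c_1}4Nd^2\ge\gamma.
$$

With (5.10), this proves (3.2).

In the other two cases $d\le\eta b$, so $\pi$ is injective and $L\ge K$.

*Case 2: $d\le\eta b$ and $L>K$.* Take $l$ outside the range of $\pi$, and let $\beta_k$ be a true vector nearest to $\alpha_l$. Append $u_k$, and remove $\alpha_l$ and $\alpha_{\pi(k)}$. Both removed vectors are at distance at least $b/2$ from every $\beta_j$ with $j\ne k$.

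Let $x$ be one of them, and let $A$ be the part of its cell in $\mathcal G_j$, $j\ne k$. Then $\mathcal E_A(x)\le\mathcal E_A(\alpha_{\pi(j)})$. By (5.2) and (5.8),

$$
n_A/(32\kappa)\le C(\eta^2+\delta)n_A+Ct_1.
$$

Thus $n_A\le Ct_1$. By (5.8) again, moving $A$ to $\alpha_{\pi(j)}$ costs at most $Ct_1b^2$. There are at most $2K$ such sets, so their total cost is at most $C\omega$. Moving all of $\mathcal G_k$ to $u_k$ also costs at most $C\omega$, by (5.9). The list is one vector shorter, so $F$ falls by at least $\gamma-C\omega\ge\gamma/2$. Here (5.10) gives $F(\alpha)-F^*\le CK\gamma$, and (3.2) follows.

*Case 3: $d\le\eta b$ and $L=K$.* Order the list so that $\pi(k)=k$. Put $h_k=\alpha_k-\widetilde\alpha_k$ and $\|h\|^2=\sum_k\|h_k\|^2$. By (5.4), $\|e_k\|\le\sqrt s\lambda\le C\sqrt\delta\,b$, so $\|h_k\|\le2\eta b$.

For $k\ne l$, let $A=A_{kl}$ be the part of $\mathcal G_k$ assigned to $l$, and define

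$$
W_{kl}=\{f_A(\alpha_k)-f_A(\alpha_l)\}+\{f_A(\widetilde\alpha_l)-f_A(\widetilde\alpha_k)\}.
$$

Put $y=\sqrt{n_A}\|\beta_k-\beta_l\|$ and $z=\sqrt{t_1}\max(\|h_k\|,\|h_l\|)$. The first bracket is nonnegative, and the second is at least $y^2/(8\kappa)$ by (5.5). For $j\in\{k,l\}$,

$$
f_A(\alpha_j)-f_A(\widetilde\alpha_j)=\tfrac12\|X_Ah_j\|^2+\langle X_A(\widetilde\alpha_j-\beta_k),X_Ah_j\rangle-\epsilon_A^\top X_Ah_j.
$$

By (5.2), (5.5) and the second bound in (5.3), respectively,

$$
\|X_Ah_j\|\le C(\eta y+z),\qquad\|X_A(\widetilde\alpha_j-\beta_k)\|\le Cy,\qquad|\epsilon_A^\top X_Ah_j|\le Cy(\eta y+z).
$$

Hence $y^2/(8\kappa)\le W_{kl}\le C(\eta y+z)(y+z)$. For small $\eta$, this forces $y\le Cz$. It follows that $n_{A_{kl}}\le Ct_1$ and $W_{kl}\le Cz^2$. By (5.1), every cell satisfies the size condition of Lemma 2(ii), and

$$
W:=\sum_{k\ne l}W_{kl}\le CKt_1\|h\|^2\le\mu_0N\|h\|^2/8.
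$$

Let $F_0$ be the objective with the assignment frozen at the true groups, and $F_1$ the objective with the assignment frozen at the cells of $\alpha$. Then $F_1(\alpha)=F(\alpha)$, and $F_0(\widetilde\alpha)=F^*$ by (5.5). Moreover,

$$
W=\{F_0(\alpha)-F(\alpha)\}+\{F_1(\widetilde\alpha)-F^*\},
$$

and both brackets are nonnegative. Lemma 2(i) gives

$$
F(\alpha)-F^*\ge\frac{\mu_0}2N\|h\|^2-W\ge\frac{3\mu_0}8N\|h\|^2\ge3W. \tag{5.11}
$$

Let $\alpha^+$ be the update of $\alpha$. Apply Lemma 2(ii) in cell $k$ with $u=\widetilde\alpha_k$, and sum over $k$. This gives

$$
F(\alpha)-F(\alpha^+)\ge F_1(\alpha)-F_1(\alpha^+)\ge c\{F(\alpha)-F^*-W\}\ge\frac{2c}3\{F(\alpha)-F^*\},
$$

which proves (3.2) in the last case.

For (i), use the accurate pilot set $\{\beta_1,\dots,\beta_K\}$. In Cases 1 and 2 some move lowers $F\ge0$ by at least $\gamma/2$, so finitely many such moves lead to Case 3. By (5.11), every configuration in Case 1 or 2 therefore has $F\ge F^*+\gamma/2$. In Case 3, (5.11) gives $F(\alpha)>F^*$ unless $\alpha=\widetilde\alpha$. The cells of $\widetilde\alpha$ are the true groups by (5.5). This proves (i) and, with (3.2), completes (ii).

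For (iii), note that (5.1) gives $\gamma\ge\gamma_0\sigma^2$ and $n_{\min}b^2\ge\sigma^2$. For small $c_0$, we are thus in Case 3. A misassigned stratum would give $W\ge\sigma^2/(8\kappa)$, contrary to (5.11). The same inequality gives $\|h\|<\lambda$. Since $|\widetilde\alpha_{kj}|>2\lambda$ on $S_k$, the refit uses the true groups and supports. ∎

### 5.4. Proof of Theorem 2

By Theorem 1(ii) and (iii), and since $F^*\ge0$, it is enough to prove that the pilots are accurate. We begin with a deterministic lemma.

**Lemma 3.** *Let $U$ be an $M\times p$ matrix with rows $\mu_m$, and put $\rho_j=M^{-1}\sum_m\mu_{mj}^2$. Let $(J,V)$ be the output of an enlargement at radius $D$. If*

$$
|\widehat\rho_j-\rho_j|\le\rho_j/2+\tau^2D^2/(2q)\quad\text{for all }j, \tag{5.12}
$$

*then every added coordinate has $\rho_j\ge\tau^2D^2/(3q)$. Suppose that, in addition,*

$$
\|Z_J-U_J\|\le\tfrac12\tau D\sqrt{M/K}. \tag{5.13}
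$$

*Then the number of added directions is at most the number of singular values of $U_J$ above $\tfrac12\tau D\sqrt{M/K}$. Furthermore, the mean $\bar\mu$ of any set of at least $M/(2\kappa K)$ rows of $U$ satisfies*

$$
\|\bar\mu_{J^c}\|_\infty\le3\sqrt\kappa\,\tau D/\sqrt s,\qquad\|(I-P_V)\bar\mu_J\|\le3\sqrt\kappa\,\tau D. \tag{5.14}
$$

*Proof.* The first claim follows from (5.12), and the second from Weyl's inequality. If $j\notin J$, then $\rho_j\le3\tau^2D^2/q$. Hence $\bar\mu_j^2\le2\kappa K\rho_j\le6\kappa\tau^2D^2/s$. By construction, $\|Z_J(I-P_V)\|\le\tau D\sqrt{M/K}$, so $\|U_J(I-P_V)\|\le\tfrac32\tau D\sqrt{M/K}$. The vector of averaging weights has norm at most $\sqrt{2\kappa K/M}$, which gives the last bound. ∎

**Design (a).** Put $\nu=\sigma/\sqrt{n_{\min}}$ and $D=b$, so that $\nu^2\le D^2/(C_0'\Lambda)$. The vectors $\xi_m=Z_m-\beta_{g(m)}$ are independent and centered, with $\|\xi_m\|_{\psi_2}\le C\nu$. Fix $m$, and let $U$ have rows $\beta_{g(m')}$, with row $m$ set to zero. Let $S=\bigcup_kS_k$. With probability at least $1-Ce^{-2\ell_0}$, the bounds of Section 5.1 give

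$$
|\widehat\rho_j-\rho_j|\le C\nu\sqrt{\frac{\rho_j\ell}M}+C\nu^2\Big(\sqrt{\frac\ell M}+\frac\ell M\Big)\le\frac{\rho_j}2+\frac{C\nu^2\Lambda}q\quad\text{for all }j, \tag{5.15}
$$

$$
\|Z_S-U_S\|^2\le C\nu^2(M+q+\ell_0)\le C\nu^2\Lambda M/K. \tag{5.16}
$$

For large $C_0'$, (5.15) implies (5.12). Since $\rho_j=0$ outside $S$, we get $J\subset S$. Then (5.16) implies (5.13), and $\dim V_m\le\operatorname{rank}U\le K$. The subspace $V_m$ is independent of $\xi_m$, so $\|P_{V_m}\xi_m\|\le C\nu\sqrt{K+\ell_0}$, except with probability $Ce^{-2\ell_0}$. We take a union bound over $m$.

Let $m\in\mathcal G_k$ with $|\mathcal G_k|\ge2$. Apply (5.14) to the rows in $\mathcal G_k\setminus\{m\}$, whose mean is the $s$-sparse vector $\beta_k$. This gives $\|(I-P_{V_m})\beta_k\|\le6\sqrt\kappa\,\tau b$. Since $\|H_s(x)-\beta_k\|\le2\|x-\beta_k\|$ for all $x$,

$$
\|H_s(P_{V_m}Z_m)-\beta_k\|\le12\sqrt\kappa\,\tau b+C\nu\sqrt\Lambda\le\sqrt\delta\,b,
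$$

on choosing $\tau$ small and then $C_0'$ large.

If $\mathcal G_k=\{m\}$, then $M\le\kappa K$, so $\Lambda\ge s\ell/\kappa$. With probability at least $1-Ce^{-\ell_0}$, we have $\max_m\|\xi_m\|_\infty\le C\nu\sqrt\ell$. Hence $\|H_s(Z_m)-\beta_k\|\le3\sqrt s\|\xi_m\|_\infty\le\sqrt\delta\,b$.

**Design (b).** Suppose that $\max_m\|u_m-\beta_{g(m)}\|\le D$ at the start of a stage. We show that the same bound holds with $D/2$ at its end, except with conditional probability $Ce^{-\ell_0}$.

Choose $r$, and then $\tau\le1$, so that with $B=2^{r+2}$,

$$
9(1-\kappa^{-2})^r+\kappa^2(4B+49)\tau\le(32\kappa)^{-2}. \tag{5.17}
$$

The constants below may depend on $r$ and $\tau$, but not on $C_T$. Write $T=T_D$, $\varsigma^2=\sigma^2+D^2$ and $\nu^2=\varsigma^2/T$. Then $\nu^2\le D^2/(C_T\Lambda)$ and $T\ge C_T\ell_0$.

*Step 1: initialization.* Two estimates from the same group are within $2D$ of each other, so the chosen subfamily has at most $K$ members. Thus $\dim V\le K$ and $|J|\le q$. The vectors $v_m=\beta_{g(m)}-x_m$ have norm at most $3D$. For each $k$, there is an $s$-sparse $y_k\in V$ with $\|\beta_k-y_k\|\le3D$. Throughout the stage, $V$ only grows and contains every $x_m$.

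*Step 2: noise in the scores.* Condition on the past, and suppose that $\max_m\|v_m\|\le BD$. A score has mean $\mu_m=\Sigma_mv_m$. Let $\xi$ be its deviation from this mean, and let $X$ be the design of its fold. The residuals have sub-Gaussian norm at most $C\varsigma$. Hence the event $\Omega$ that their sum of squares is at most $CT\varsigma^2$ has probability at least $1-e^{-T}$.

For a unit vector $w$, Bernstein's inequality gives

$$
\Pr(|w^\top\xi|>y\varsigma)\le2e^{-cT\min(y,y^2)}.
$$

On $\Omega$, the Cauchy–Schwarz inequality gives $|w^\top\xi|\le C\varsigma(1+\|Xw\|/\sqrt T)$. Also $\Pr(\|Xw\|>y\sqrt T)\le2e^{-cTy^2}$ for $y\ge C$. We use the first tail bound for bounded $y$ and the second for large $y$, and obtain $\|\xi\mathbf 1_\Omega\|_{\psi_2}\le C\nu$. In addition,

$$
|Ew^\top\xi\mathbf 1_\Omega|=|Ew^\top\xi\mathbf 1_{\Omega^c}|\le C\nu e^{-T/2}\le C\nu/M.
$$

All $4M$ events $\Omega$ of one repetition hold, except with probability $e^{-\ell_0}$. We may therefore replace the deviations $\xi_m^{(i)}$ by their truncated versions, which remain independent.

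*Step 3: enlargement.* Let $U$ have rows $\mu_m$, so that $\|U\|_F^2\le M\kappa^2B^2D^2$. We have

$$
\widehat\rho_j-\rho_j=\frac1M\sum_m\mu_{mj}(\xi^{(1)}_{mj}+\xi^{(2)}_{mj})+\frac1M\sum_m\xi^{(1)}_{mj}\xi^{(2)}_{mj}.
$$

The two terms have means of size at most $C\nu\sqrt{\rho_j}/M$ and $C\nu^2/M^2$. The inequalities of Hoeffding and Bernstein thus give (5.15), and hence (5.12) for large $C_T$. By Lemma 3, at most $3\kappa^2B^2q/\tau^2$ coordinates are added. So $|J|\le Cq$ throughout the stage.

The third fold is independent of $J$. Therefore (5.16) holds with $J$ in place of $S$, and (5.13) follows. By Lemma 3, at most $4\kappa^2B^2K/\tau^2$ directions are added, so $\dim V\le CK$. The fourth fold is independent of $V$, which gives

$$
\max_m\|P_V\xi_m^{(4)}\|\le C\nu\sqrt{K+\ell_0}\le\tau D.
$$

These statements fail with probability at most $Ce^{-\ell_0}$. The new error $v_m^+$ satisfies $\|v_m^+\|\le2\|v_m\|+D$. By induction, the bound $\max_m\|v_m\|\le BD$ holds in all $r$ repetitions.

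*Step 4: contraction within a group.* Since $\kappa^{-1}I\preceq\Sigma_m\preceq\kappa I$,

$$
\|v_m-\kappa^{-1}P_V\mu_m\|^2\le(1-\kappa^{-2})\|v_m\|^2+2\kappa^{-1}\mu_m^\top(I-P_V)v_m.
$$

For $m\in\mathcal G_k$, the vector $(I-P_V)v_m=(I-P_V)(\beta_k-y_k)$ does not depend on $m$. This is what allows the matrices $\Sigma_m$ to differ. Let $\bar\mu$ be the mean of $\mu_m$ over $\mathcal G_k$. Then $(I-P_V)\bar\mu=(I-P_V)\bar\mu_J+\bar\mu_{J^c}$. The vector $\beta_k-y_k$ is $2s$-sparse and has norm at most $3D$, so (5.14) gives

$$
|\bar\mu^\top(I-P_V)(\beta_k-y_k)|\le24\sqrt\kappa\,\tau D^2.
$$

The noise of the fourth fold adds at most $(4B+1)\tau D^2$ to each squared error. The mean $\Theta_k$ of $\|v_m\|^2$ over $\mathcal G_k$ therefore satisfies

$$
\Theta_k^+\le(1-\kappa^{-2})\Theta_k+(4B+49)\tau D^2.
$$

After $r$ repetitions, (5.17) gives $\Theta_k\le D^2/(32\kappa)^2$. Hence some $m'\in\mathcal G_k$ has $\|H_s(x_{m'})-\beta_k\|\le D/(16\kappa)$.

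*Step 5: selection.* The last fold is independent of the candidates. Let $(X,\epsilon)$ be its design and errors in stratum $m$. Except with probability $Ce^{-\ell_0}$, all $M^2$ differences $v=H_s(x_{m'})-\beta_{g(m)}$ satisfy

$$
T\|v\|^2/(2\kappa)\le\|Xv\|^2\le2\kappa T\|v\|^2,\qquad|\epsilon^\top Xv|\le C\sigma\sqrt{\ell_0}\|Xv\|.
$$

Let $v$ correspond to the selected candidate, and $v_*$ to the candidate from Step 4. Comparing their losses gives $\|Xv\|^2/4\le\|Xv_*\|^2+C\sigma^2\ell_0$. Thus

$$
\|v\|^2\le16\kappa^2\|v_*\|^2+C\nu^2\ell_0\le D^2/4
$$

for large $C_T$. This completes the analysis of one stage.

There are at most $C\chi$ stages. The radii decrease geometrically and exceed $\sqrt\delta\,b$. Each stratum therefore supplies

$$
(4r+1)\sum_DT_D\le C\Lambda(\chi+\sigma^2/b^2)
$$

observations, where $C$ now also depends on the constants $C_T$ and $\delta$. By (C5), these observations are available. A union bound over the stages finishes the proof. ∎

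### 5.5. Proof of Corollary 1

By Theorem 2, we may replace $\widehat\alpha$ by $\widetilde\alpha$. Given the design, the statistic then equals $\sum_ic_i\epsilon_i/\sigma$ with $\sum_ic_i^2=1$. By the Cauchy–Schwarz inequality, $c_i^2$ is at most the $i$th leverage. The third absolute moments of $\epsilon_i/\sigma$ are bounded, so Lyapunov's theorem applies. ∎

### 5.6. Proof of Theorem 3

(i) We use the Hermite expansion and overlap method; see Kunisky, Wein and Bandeira (2019) and Ding et al. (2019). Put $\varrho=b^2/(\sigma^2+b^2)$, so that $T\varrho\le\theta$. Let $\mathsf h_d$ be the orthonormal Hermite polynomials. By Mehler's formula, one observation with coefficient $bw$, $\|w\|=1$, has likelihood ratio

$$
\sum_{d\ge0}\varrho^{d/2}\,\mathsf h_d(w^\top x)\,\mathsf h_d\big(y/\sqrt{\sigma^2+b^2}\big)
$$

with respect to $Q$. Multiply over the observations, average over the prior, and let $\mathcal L_d$ collect the terms whose indices sum to $d$. The $\mathcal L_d$ are orthogonal in $L^2(Q)$, and $\mathcal L_0=1$. Each $\mathcal L_d$ is orthogonal to all polynomials of degree below $2d$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{d\le\mathcal D}\|\mathcal L_d\|^2\le e^{q/\sqrt p}$.

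Take two independent draws $(I_k)$ and $(I_l')$ of the supports. Put $O_{kl}=|I_k\cap I_l'|$ and $O=\sum_{k,l}O_{kl}$. We use $E\,\mathsf h_d(w^\top x)\mathsf h_d(w'^\top x)=(w^\top w')^d$ and average over the labels. This shows that $\|\mathcal L_d\|^2$ is the expected coefficient of $z^d$ in $\varphi(z)^M$, where

$$
\varphi(z)=\frac4{K^2}\sum_{k,l}G(z\varrho O_{kl}/s),\qquad G(x)=\frac{(1-x)^{-T}+(1+x)^{-T}}2.
$$

All coefficients are nonnegative. For any $z\in(0,1]$, which may depend on the supports, the coefficients up to order $\mathcal D$ therefore sum to at most $z^{-\mathcal D}\varphi(z)^M$.

Let $\ell'=\log(p/q^2)$ and $O_*=4\mathcal D/\ell'$. Take $z=\min(1,O_*/O)$, with $z=1$ if $O=0$. Then

$$
z^{-\mathcal D}\le e^{\mathcal DO/O_*}=e^{\ell'O/4}.
$$

Since $\binom{T+d-1}d\le T^d$, we have $G(x)\le1+2T^2x^2$ for $0\le Tx\le1/2$. By (3.3), $\theta O_*\le s/2$, so this bound applies to every term of $\varphi(z)$. Using $\sum O_{kl}^2\le O^2$, $(zO)^2\le O_*O$ and (3.3), we get

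$$
\varphi(z)^M\le\exp(8M\theta^2O_*O/q^2)\le e^{\ell'O/4}.
$$

The variable $O$ is the overlap of two independent uniform subsets of size $q/2$. Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding (1963), Theorem 4). Hence

$$
\sum_{d\le\mathcal D}\|\mathcal L_d\|^2\le Ee^{\ell'O/2}\le\Big(1+\frac q{2p}e^{\ell'/2}\Big)^{q/2}\le e^{q/\sqrt p}.
$$

(ii) Reveal the supports, and which support each stratum uses. What remains is $M$ independent tests of a uniform sign, each with Kullback–Leibler divergence $2\theta$. Two densities with divergence $\mathrm{KL}$ have overlap at least $e^{-\mathrm{KL}}/2$ (Tsybakov (2009), Lemma 2.6). Each test thus has Bayes error at least $e^{-2\theta}/4$, and all signs are found with probability at most $(1-e^{-2\theta}/4)^M$. The partition determines the signs up to one flip for each support. Guessing these $K/2$ flips at random proves the claim.

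(iii) On the second halves of the strata, sum $y\,x^\top w_m$ over all observations, and divide by $\{MT(\sigma^2+b^2)/2\}^{1/2}$. Condition on the first halves and on the parameters. Under $Q$, the statistic has mean zero and variance one. Under $P$, its variance is at most two, and its mean is at least $\sqrt{M\theta}/4$ when the procedure succeeds. Reject $Q$ above $\sqrt{M\theta}/8$ and apply Chebyshev's inequality. ∎

The normalized oracle vectors satisfy the requirement of (iii) on the event (5.4), because (C4) then gives $\|e_k\|\le\sqrt s\lambda\le b/4$.

### 5.7. Proof of Proposition 1

Let $n$ be a large power of two, $M=4$, $n_m=n/4$, $s=\lceil\log n\rceil$ and $p=2s$. Use SCAD with a fixed shape parameter and $\lambda=n^{-1/4}$. Let $u$ and $w$ be the normalized indicators of the first and the last $s$ coordinates. Put

$$
\Sigma_\pm=I\pm\tfrac12(uw^\top+wu^\top).
$$

The four strata have coefficient vectors and normalized Gram matrices $(u,\Sigma_+)$, $(u,\Sigma_-)$, $(-u,\Sigma_+)$ and $(-u,\Sigma_-)$. Their designs are $p$ columns of a Hadamard matrix of order $n/4$, multiplied by $\Sigma_\pm^{1/2}$.

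The eigenvalues of $\Sigma_\pm$ lie in $[1/2,3/2]$, and the rows have squared norm at most $3s$. Each true group has Gram matrix $(n/2)I$. Also $q_{\mathcal K}=2s$, $\log(2p)=o(s)$ and $s^{3/2}/\sqrt n\ll\lambda\ll s^{-1/2}$. These facts verify Conditions (C1)–(C5) of Huang et al. (2023) and the additional conditions of their Theorems 1 and 2.

Consider the wrong partition $A=\{1,4\}$, $A'=\{2,3\}$. Both cells have Gram matrix $(n/2)I$. Their least squares estimators are $w/2+o_p(1)$ and $-w/2+o_p(1)$ in Euclidean norm. The normalized penalty is at most $pa\lambda^2=o(1)$, so the global minimizers of the two penalized regressions have the same expansions.

In every stratum, $2\{f_m(x)-f_m(\beta_{g(m)})\}/n_m$ tends in probability to $3/4$ at the vector of its own cell, and to $7/4$ at the other vector. With probability tending to one, the assignment is therefore $(A,A')$ throughout a neighborhood of this pair of vectors. Each vector minimizes the criterion of its cell. The pair is thus a local minimizer and a fixed point of alternating minimization, and each cell contains one stratum from each true group. ∎
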